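# On the Finite-Confidence Sample Complexity of Representation Learning in Multi-task Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best-arm identification in the multi-task bandit model of Russo and Proutiere. There are $X$ tasks, an arm combines one of $G$ representations with one of $H$ predictors, and one representation is optimal in every task. Their algorithm is analysed only for vanishing risks, and it reaches only a relaxation of the lower bound. We give an algorithm whose expected sample complexity, at finite risks, is at most the value $K$ of the (corrected) lower-bound program plus an explicit lower-order remainder. We also prove new lower bounds that match this remainder in the worst case. For equal risks $\delta$, $L\approx\log(1/\delta)$ and at least logarithmically many tasks, the best possible worst-case ratio between the sample complexity and $K$ is
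$$1+\tilde\Theta\left(\sqrt{\frac XL}+\frac{X+\min(G,XH)}{L}\right).$$
Up to logarithmic factors, $K$ is therefore attainable uniformly over instances exactly when $L\gg X+\min(G,XH)$. Earlier guarantees with the exact leading constant need $L\gg XGH$.

## 1 Introduction

Related learning tasks often share part of their solution, and a learner who can choose which task to sample should learn the shared part where it is cheapest. Russo and Proutiere (2023) formalized this as a bandit problem. The learner must find a representation that is optimal in all tasks, with risk $\delta_G$, and the best predictor of each task, with risk $\delta_H$. They expressed a lower bound as a convex program with one family of constraints per risk. Their algorithm OSRL-SC treats the two families separately. As the risks vanish and a regularization parameter diverges, its guarantee approaches the sum $K_G^\star+K_H^\star$ of the two separate values. They left open whether the joint value can be reached.

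A second question concerns the size of the problem. The lower bound grows like $H(G+X)$, but the model has $XGH$ unknown means. An asymptotic analysis does not say how small the risks must be before the lower bound describes the actual cost.

This paper answers both questions. Our algorithm reaches the joint value with leading constant one, whatever the ratio between the two risks, and has an explicit non-asymptotic remainder (Theorem 3). We identify two costs that the convex program does not see and that no algorithm can avoid (Theorem 1). Together these results determine the optimal worst-case excess over the program, up to logarithmic factors (Corollary 1). We also correct one constraint of the original program.

**Related work.** For a single risk, Track-and-Stop (Garivier and Kaufmann, 2016) is asymptotically optimal in general identification problems with a unique answer (Degenne and Koolen, 2019). The closest finite-confidence results with the exact leading constant are those of Degenne, Koolen and Ménard (2019) and Poiani, Bernasconi and Celli (2025). They treat one risk and assume means bounded away from $0$ and $1$. Their stopping thresholds exceed $\log(1/\delta)$ by a term at least proportional to the number of arms. In the present model, their bounds come within a constant of the lower bound only when $\log(1/\delta)\gtrsim XGH$. For $X=G=H$ this is $X^3$, while we show that the true threshold is of order $X$ up to logarithms.

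Simchowitz, Jamieson and Recht (2017) showed that asymptotic bounds can be misleading at moderate confidence. In dueling bandits, Karnin (2016) and Saad, Thuot and Verzelen (2026) studied the cost of locating an informative opponent, up to constant or logarithmic factors. Our cost of locating an informative task is analogous. Our second cost, of locating the best arm of that task, comes from the interplay of representations and predictors.

Several of our tools are borrowed. We search and then verify, as in Karnin (2016). The search uses successive elimination (Even-Dar, Mannor and Mansour, 2006), with task weights inspired by the brackets of Katz-Samuels and Jamieson (2020). The verification builds on Optimistic Track-and-Stop (Degenne, Koolen and Ménard, 2019) and replans when a count doubles (Jaksch, Ortner and Auer, 2010). Monotonicity of the complexity in the gaps was studied for Gaussian best-arm identification by Barrier, Garivier and Kocák (2022). Sums of soft-thresholded likelihood ratios come from change detection (Xie and Siegmund, 2013). Theorem 1(a) uses the averaging argument of Auer et al. (2002).

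## 2 Model and assumptions

**Model.** Tasks are numbered $x=1,\dots,X$ in any order. There are $G\ge2$ representations and $H\ge1$ predictors. We call $a=(x,g,h)$ a *cell* and write $n=XGH$. The cells of task $x$ form the set $\mathcal A_x$, and the $H$ cells with given $x$ and $g$ form the *block* $(x,g)$.

In each round the learner selects a cell $a$ and observes an independent Bernoulli reward of unknown mean $\mu_a\in(0,1)$. The array $\mu$ belongs to the set $\mathcal M$ of arrays in which every task has a unique best cell $a_x^\star=(x,g^\star,h_x^\star)$, with $g^\star$ common to all tasks.

**Sample complexity.** An algorithm stops at a time $\tau$ and returns $(\hat g,\hat h_1,\dots,\hat h_X)$. It is $\boldsymbol\delta$-PAC, with $\boldsymbol\delta=(\delta_G,\delta_H)$, if for every $\mu\in\mathcal M$ it stops almost surely and
$$\mathbb P_\mu(\hat g\ne g^\star)\le\delta_G,\qquad \mathbb P_\mu(\hat g=g^\star,\ \hat h_x\ne h_x^\star)\le\delta_H\quad\text{for all }x.$$
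We take $\delta_G,\delta_H\le1/10$. If $H=1$, then $\delta_H$ plays no role and we set $\delta_H=\delta_G$. Let $L_G=\mathrm{kl}(\delta_G,1-\delta_G)$ and $L_H=\mathrm{kl}(\delta_H,1-\delta_H)$, where $\mathrm{kl}$ is the Bernoulli divergence. Both pairs $(\delta,L)$ satisfy $L\ge1.75$ and $\log\frac1{2\delta}\le L\le\log\frac1\delta$.

**Gaps.** We measure gaps on the scale $\phi(p)=\arcsin\sqrt p$, so that no constant depends on the distance of the means from $0$ or $1$. For $a\in\mathcal A_x$, let $\Delta_a=\phi(\mu_{a_x^\star})-\phi(\mu_a)$. Then $\mu_{a_x^\star}-\mu_a\le\Delta_a<\pi/2$. For $g\neq g^\star$, let $\Delta_{x,g}$ be the smallest gap in block $(x,g)$. Let $D(x,g)$ be the sum of $\Delta_a^{-2}$ over the suboptimal cells of block $(x,g)$, and set
$$D_G=\sum_{g\ne g^\star}\min_xD(x,g),\qquad D_H=\sum_xD(x,g^\star).$$
The symbols $c,C,C_0$ denote positive universal constants, and $c,C$ may change from line to line.

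## 3 Sample complexity lower bounds and the SOV algorithm

We first state the lower bounds, then describe the algorithm and its guarantees. All proofs are in the appendices.

### 3.1 Sample complexity lower bounds

**The allocation program.** To make a cell $b\in\mathcal A_x$ the best of its task, one raises its mean to some level $m$ and lowers all larger means to $m$. Write $\mathrm{kl}^+(p,m)=\mathrm{kl}(p,m)\mathbb 1\{p>m\}$ and $\mathrm{kl}^-(p,m)=\mathrm{kl}(p,m)\mathbb 1\{p<m\}$. For means $\nu\in[0,1]^n$ and an allocation $\eta\in\mathbb R_+^n$, the cost of this change is
$$\ell_\nu(\eta,b)=\inf_{m\in(0,1)}\sum_{a\in\mathcal A_x}\eta_a\,\psi_a^{b,m}(\nu_a),\qquad \psi_a^{b,m}(p)=\begin{cases}\mathrm{kl}^-(p,m)&\text{if }a=b,\\ \mathrm{kl}^+(p,m)&\text{if }a\ne b.\end{cases}$$
Let $K=K(\mu,\boldsymbol\delta)$ be the minimum of $\|\eta\|_1$ subject to
$$\sum_x\min_h\ell_\mu\big(\eta,(x,g,h)\big)\ge L_G\qquad\text{for all }g\ne g^\star,\tag{G}$$
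$$\ell_\mu\big(\eta,(x,g^\star,h)\big)\ge L_H\qquad\text{for all }x\text{ and all }h\ne h_x^\star.\tag{H}$$

**Proposition 1.** Let $\beta=\delta_G+\delta_H+(\log2)/L_H$. For every $\mu\in\mathcal M$, every $\boldsymbol\delta$-PAC algorithm satisfies $\mathbb E_\mu[\tau]\ge(1-\beta)K$. Moreover,
$$\frac{L_GD_G+L_HD_H}{4+2\log(2+4K)}\le K\le4(L_GD_G+L_HD_H).$$

The first claim is a corrected form of Theorem 1 of Russo and Proutiere. Their program, of value $K^\star$, has the same constraint (G), but keeps in (H) only the terms of the two cells being compared. Hence
$$K\le K^\star\le K_G^\star+K_H^\star,$$
where the second inequality is their Proposition 1. Moving only those two means can leave a cell of another representation on top, and the resulting model is not a valid alternative for the risk $\delta_H$. Appendix A.2 gives an instance with $K<K^\star$, on which our algorithm uses fewer than $K^\star$ samples for small risks. We therefore take $K$ as the benchmark.

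**Two costs that the program does not see.** The program rejects each representation in its most informative tasks, using the best cells of those tasks. A learner must first find these tasks, and then these cells. The next theorem gives the price of each step. Let
$$\mathcal M(A,B)=\{\mu\in\mathcal M:D_G\le A,\ D_H\le B\},\qquad J=\lceil\log_2\min(G,H)\rceil.$$

**Theorem 1.** Let $X,G,H\ge2$ and $A,B\ge C_0\,n(L_G+L_H)$. Fix any $\boldsymbol\delta$-PAC algorithm.

(a) There is $\mu\in\mathcal M(A,B)$ with $K\le AL_G$ and
$$\mathbb E_\mu[\tau]\ge K+c\big(X+\sqrt{XL_G}\big)A.$$

(b) If $X\ge4J$, there is $\mu\in\mathcal M(A,B)$ with
$$\mathbb E_\mu[\tau]\ge(1-\beta)K+\frac cJ\min(XHA,\,GB).$$

In the instances behind (b), a representation is cheap to reject in a task where it has only one competitive predictor. This requires knowing the best cell of that task, which hides among $H$ competitive predictors of the unknown $g^\star$. At gap scale $d$, the program has value $O((GL_G+XHL_H)/d^2)$, yet every algorithm needs order $XGH/(Jd^2)$ samples.

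### 3.2 Algorithm

SOV (Search, then Optimistically Verify) runs in epochs $k=1,2,\dots$ with parameters
$$T=T_k=\big(2^kn(L_G+L_H)\big)^{10},\qquad\iota=\iota_k=4\log T_k.$$
An epoch has two phases, each using fresh samples. Within a phase, $N_a$ and $\hat\mu_a$ are the count and empirical mean of cell $a$, with $\hat\mu_a=0$ when $N_a=0$.

**Phase 1: searching for a candidate.** Each cell has the interval $\phi(\hat\mu_a)\pm2\sqrt{\iota/N_a}$, which is $\mathbb R$ when $N_a=0$. After every observation, any cell whose interval lies strictly below another interval of the same task is discarded for the rest of the phase. A representation is discarded once all cells of one of its blocks are. Cells and representations that have not been discarded are *live*. A *step* on a block samples its least-sampled live cell, and a block with exactly one live cell is *resolved*.

In pass $j=0,1,2,\dots$, each representation $g$ does the following, as long as it is live.

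1. It takes $2^j$ steps, each on any one of its unresolved blocks, and stops early if none remains.
2. It takes $\lfloor2^j/x\rfloor$ steps on block $(x,g)$, for each task $x$.

The phase *succeeds* as soon as only one representation $\hat g$ is live and all its blocks are resolved. Its live cells $(x,\hat g,\hat h_x)$ are then called the *leaders*. The epoch is abandoned if no representation is live, or if $2^k$ samples are used without success.

**Phase 2: verifying the candidate.** Let $\omega_x=\min(1,L_G/x)$, $\Omega=\sum_x\omega_x$, $u=16\iota^{3/2}$, and
$$L_G'=\big(\sqrt{L_G+\iota}+u\sqrt\Omega\big)^2,\qquad L_H'=\big(\sqrt{L_H+\iota}+u\big)^2.$$
For $\nu\in[0,1]^n$, let $V(\nu)$ be the minimum of $\|\eta\|_1$ subject to
$$\sum_x\omega_x\min_h\ell_\nu(\eta,(x,g,h))\ge L_G'\ \ (g\ne\hat g),\qquad\ell_\nu(\eta,(x,\hat g,h))\ge L_H'\ \ (\text{all }x,\ h\ne\hat h_x).\tag{1}$$
We set $V(\nu)=\infty$ if (1) is infeasible.

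*(i) Sampling rule.* Start from $W=0\in\mathbb R^n$. Stage $i=1,2,\dots$ proceeds as follows.

1. Let $r_a=\sqrt{3\iota/(1+W_a)}$. Define $\nu^i$ by $\phi(\nu_a^i)=\phi(\hat\mu_a)+3r_a$ for leaders and $\phi(\nu_a^i)=\phi(\hat\mu_a)-3r_a$ for all other cells, projected onto $[0,\pi/2]$.
2. If $V(\nu^i)>T$, abandon the epoch. Otherwise let $\eta^i$ attain $V(\nu^i)$.
3. Let $\alpha_i$ be the largest number with $\alpha_1+\dots+\alpha_i\le1$ and $\alpha_i\eta_a^i\le1+W_a$ for all $a$. Add $\alpha_i\eta^i$ to $W$, and sample each cell until $N_a=\lfloor W_a\rfloor$.

Once $\sum_i\alpha_i=1$, sample the leader of each task $x$ until that task has $\lfloor\sum_{a\in\mathcal A_x}W_a\rfloor$ samples. The phase uses at most $\|W\|_1\le T$ samples. Every completed stage but the last doubles some $1+W_a$, so the phase solves $O(n\log T)$ convex programs.

*(ii) Stopping rule.* For $b\in\mathcal A_x$, let
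$$Z(b)=\inf_{m\in(0,1)}\sum_{a\in\mathcal A_x}\big(N_a\psi_a^{b,m}(\hat\mu_a)-\iota\big)_+.$$
The algorithm stops if
$$\sum_x\min_hZ(x,g,h)\ge L_G+\iota\ \ (g\ne\hat g),\qquad Z(x,\hat g,h)\ge L_H+\iota\ \ (\text{all }x,\ h\ne\hat h_x).\tag{2}$$
Otherwise it starts the next epoch.

*(iii) Decision rule.* On stopping, it returns $(\hat g,\hat h_1,\dots,\hat h_X)$.

The design rests on the following observation. Lowering the means of non-leaders can only decrease $V$, so $\nu^i$ is optimistic about the cost. The same change understates the evidence that a non-leader supplies against other cells. As a result, only two cells per task can supply less evidence than planned, although a constraint may involve all $XGH$ cells.

### 3.3 PAC and sample complexity analysis

**Theorem 2.** SOV is $\boldsymbol\delta$-PAC.

**Theorem 3.** Let $\Lambda=\log\big(n(L_G+L_H)(D_G+D_H)\big)$. For every $\mu\in\mathcal M$ and all $\delta_G,\delta_H\le1/10$, SOV satisfies
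$$\mathbb E_\mu[\tau]\le K(\mu,\boldsymbol\delta)+C\Lambda^4R,$$
where
$$R=\sqrt{L_H}\,D_H+\sum_{g\ne g^\star}\min_x\Big\{\big(x+\sqrt{L_G\min(L_G,X)}\big)D(x,g)+\min\big(xH\Delta_{x,g}^{-2},\,D_H\big)\Big\}.$$
In particular, choosing for each $g$ the task that minimizes $D(x,g)$ gives
$$R\le\sqrt{L_H}\,D_H+\big(X+\sqrt{XL_G}\big)D_G+\min(XHD_G,\,GD_H).\tag{3}$$

For fixed $\mu$, Theorem 3 and Proposition 1 give $\mathbb E_\mu[\tau]/K\to1$ as $\delta_G,\delta_H\to0$ at any relative speed. This answers the question of Russo and Proutiere. If all gaps of suboptimal cells are at least $\Delta$, choosing $x=1$ gives $R\le3H(GL_G+XL_H)/\Delta^2$. Their asymptotic scaling therefore holds at finite risks, up to logarithms.

The last two terms of (3) are those of Theorem 1, which leads to the following characterization.

**Corollary 1.** Let $G,H\ge2$, $X\ge4J$, $L_G\le XL_H$ and $Q\ge C_0n^2(L_G+L_H)$. Put
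$$\Gamma=\sqrt{\frac X{L_G}}+\frac X{L_G}+\min\Big(\frac{XH}{L_G},\frac G{L_H}\Big).$$
Then
$$\frac{c\,\Gamma}J\ \le\ \inf_{\boldsymbol\delta\text{-PAC algorithms}}\ \sup_{\mu\in\mathcal M(Q,Q)}\frac{\mathbb E_\mu[\tau]}{K(\mu,\boldsymbol\delta)}-1\ \le\ C\,\Gamma\log^5Q.$$
SOV attains the upper bound without knowing $Q$.

The condition $L_G\le XL_H$ holds whenever $\delta_H\le\delta_G$. Some lower bound on $X$ is necessary, because the cost in Theorem 1(b) disappears, up to logarithms, when the number of tasks is bounded.

**Proposition 2.** With a different order of steps in Phase 1, SOV remains $\boldsymbol\delta$-PAC and satisfies
$$\mathbb E_\mu[\tau]\le K+C_X\Lambda^{X+4}\big(\sqrt{L_G}\,D_G+\sqrt{L_H}\,D_H\big),$$
where $C_X$ depends only on $X$.

## 4 Conclusion

The joint lower bound for learning a shared representation and task-specific predictors is attainable. For equal risks and at least logarithmically many tasks, it is attainable uniformly over instances exactly when $\log(1/\delta)\gg X+\min(G,XH)$, up to logarithmic factors.

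The remainder is shown to be optimal in the worst case, not on every instance. We do not claim that the term $\sqrt{L_H}D_H$ is optimal when $L_G>XL_H$, and the range between bounded and logarithmic $X$ remains open. The constants were chosen to keep the proofs short, and we have not evaluated the algorithm numerically.

## Appendix A. Lower bounds

### A.1 Preliminaries

We use the standard change of measure (Kaufmann, Cappé and Garivier, 2016, Lemma 1 and its proof). Let $\mu,\lambda\in(0,1)^n$, and let $\sigma$ be an almost surely finite stopping time. The divergence between the laws of the history up to $\sigma$ under $\mu$ and $\lambda$ equals $\sum_a\mathbb E_\mu[N_a(\sigma)]\,\mathrm{kl}(\mu_a,\lambda_a)$. It is at least $\mathrm{kl}(\mathbb P_\mu(E),\mathbb P_\lambda(E))$ for every event $E$ determined by that history.

We also use Pinsker's inequality, the bound $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, and the bound $\mathrm{kl}(p,q)\le6(p-q)^2$ for $q\in[1/4,3/4]$.

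**Lemma 1.** Let $T\ge2$, $\gamma=2+\log T$, $p\in[0,1]$ and $q,m\in(0,1)$.

(a) $\mathrm{kl}(p,q)\ge(\phi(p)-\phi(q))^2$.

(b) If $q$ lies between $p$ and $m$, then $\mathrm{kl}(p,m)\ge\mathrm{kl}(p,q)+\mathrm{kl}(q,m)$.

(c) If $m\in[1/T,1-1/T]$, then $\mathrm{kl}^\pm(p,m)\le\gamma$, and $\sqrt{\mathrm{kl}^\pm(p,m)}$ is $\sqrt\gamma$-Lipschitz as a function of $\phi(p)$.

(d) If $\bar m$ is the projection of $m$ onto $[1/T,1-1/T]$, then $\mathrm{kl}^\pm(p,\bar m)\le\mathrm{kl}^\pm(p,m)+2/T$.

*Proof.* (a) By Jensen's inequality,
$$\mathrm{kl}(p,q)\ge-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\log\cos(\phi(p)-\phi(q)).$$
Now use $\cos z\le e^{-z^2/2}$ for $|z|\le\pi/2$.

(b) The difference between the two sides is $(p-q)(\operatorname{logit}q-\operatorname{logit}m)\ge0$.

(c) By continuity we may take $p\in(0,1)$. Let $Y$ be the log-likelihood ratio of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(m)$, under $\mathrm{Ber}(p)$. Then $Y\le\log T$, $\mathbb EY=\mathrm{kl}(p,m)$ and $\mathbb Ee^{-Y}=1$. The inequality $e^{-y}-1+y\ge y^2/(2+y_+)$ gives $\mathbb EY^2\le\gamma\,\mathrm{kl}(p,m)$. With $p=\sin^2\theta$,
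$$|\partial_\theta\mathrm{kl}(p,m)|=2\sqrt{p(1-p)}\,|\operatorname{logit}p-\operatorname{logit}m|=2\sqrt{\operatorname{Var}Y}\le2\sqrt{\gamma\,\mathrm{kl}(p,m)}.$$
So $|\partial_\theta\sqrt{\mathrm{kl}(p,m)}|\le\sqrt\gamma$ on each side of $p=m$, where the function vanishes.

(d) Suppose $m>1-1/T$. The projection does not increase $\mathrm{kl}^-$, and $\mathrm{kl}^+(p,\bar m)\le-\log(1-1/T)\le2/T$. The case $m<1/T$ is symmetric. ∎

As an infimum of nonnegative linear functions, $\ell_\nu(\cdot,b)$ is nondecreasing, positively homogeneous, superadditive and upper semicontinuous. In particular, our programs attain their minima whenever they are feasible.

**Lemma 2.** Let $b$ be a suboptimal cell and $s\ge0$. Adding mass $4s\Delta_b^{-2}$ to an allocation suffices to increase $\ell_\mu(\cdot,b)$ by at least $s$. Mass $4sD(x,g)$ suffices to do so for all suboptimal cells of block $(x,g)$.

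*Proof.* Add $2s\Delta_b^{-2}$ to $b$ and to the best cell $a_x^\star$ of its task. By Lemma 1(a), $\mathrm{kl}^-(\mu_b,m)+\mathrm{kl}^+(\mu_{a_x^\star},m)\ge\Delta_b^2/2$ for every $m$. Superadditivity concludes. ∎

### A.2 Proof of Proposition 1

Assume $\mathbb E_\mu[\tau]<\infty$, and let $\eta_a=\mathbb E_\mu[N_a(\tau)]$. Given $b\in\mathcal A_x$ and $m\in(0,1)$, modify task $x$ by setting $\lambda_b=\max(\mu_b,m+\varepsilon)$ and $\lambda_a=\min(\mu_a,m)$ for $a\ne b$. Then $b$ is the unique best cell of the task. As $\varepsilon\downarrow0$, the divergence contributed by the task tends to $\sum_{a\in\mathcal A_x}\eta_a\psi_a^{b,m}(\mu_a)$.

First make this modification in every task, with cells $b$ from one representation $g\ne g^\star$. The resulting array is in $\mathcal M$, and the event $\{\hat g=g^\star\}$ shows that $\eta$ satisfies (G).

Next make it in a single task, with $b=(x,g^\star,h)$ and $h\neq h_x^\star$. The event $\{\hat g=g^\star,\hat h_x=h_x^\star\}$ has probability at least $1-\delta_G-\delta_H$ under $\mu$ and at most $\delta_H$ under $\lambda$. So $\eta$ satisfies (H) with right-hand side $(1-\beta)L_H$. By homogeneity, $\|\eta\|_1\ge(1-\beta)K$.

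The upper bound on $K$ follows from Lemma 2. For the lower bound, let $\eta$ attain $K$, and take $T=2+4K$ in Lemma 1. For a suboptimal $b\in\mathcal A_x$, let $m$ be the projection of $\mu_{a_x^\star}$ onto $[1/T,1-1/T]$. By Lemma 1(d), $\psi_a^{b,m}(\mu_a)\le2/T$ for $a\ne b$. If $m\le\mu_{a_x^\star}$, Lemma 1(c) gives $\psi_b^{b,m}(\mu_b)\le\gamma\Delta_b^2$. Otherwise $m=1/T$ and $\psi_b^{b,m}(\mu_b)\le2/T$. Thus
$$\ell_\mu(\eta,b)\le\gamma\eta_b\Delta_b^2+\frac2T\sum_{a\in\mathcal A_x}\eta_a.$$
Let $M_{x,g}$ be the mass of $\eta$ on the suboptimal cells of block $(x,g)$. One of these cells, if there are any, has $\eta_b\Delta_b^2\le M_{x,g}/D(x,g)$. Since $2K/T\le1/2$, constraints (G) and (H) give
$$\gamma\sum_xM_{x,g}\ge\tfrac12L_G\min_xD(x,g)\quad(g\neq g^\star),\qquad\gamma M_{x,g^\star}\ge\tfrac12L_HD(x,g^\star).$$
Summing these inequalities completes the proof. ∎

**An instance with $K<K^\star$.** Take $X=1$ and $G=H=2$, with means $(0.9,0.1)$ for $g^\star$ and $(0.8,0.8)$ for the other representation. Let $L_G=\rho L_H$, let $b$ be the cell of mean $0.1$, and let $\eta$ attain $K^\star$.

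As $\rho\to0$, $\eta/L_H$ tends to the unique optimal allocation for the two-armed problem $(0.9,0.1)$, which is balanced. For a small fixed $\rho$, the two-cell objective is therefore minimized at a unique level below $0.8$. By (G), the cells of mean $0.8$ have positive mass, so $\ell_\mu(\eta,b)>L_H$. Decreasing $\eta_b$ slightly preserves (H). It does not affect (G), because $b$ has the smallest mean.

Hence $K<K^\star$, and the ratio depends only on $\rho$. By Theorem 3, SOV has $\mathbb E_\mu[\tau]<K^\star$ for large $L_H$.

### A.3 Proof of Theorem 1(a)

Write $L=L_G$, and set
$$d_1=A^{-1/2},\qquad d_0=\frac{d_1\sqrt L}{\sqrt L+\sqrt X},\qquad t=\big\lceil10^{-3}(\sqrt L+\sqrt X)^2A\big\rceil.$$
For $C_0$ large, $d_1\le1/8$, $td_0^2\le0.002L$ and $t(d_1-d_0)^2\le0.002X$.

In the instance $\nu$, the cells $(x,1,1)$ and $(x,2,1)$ have means $\frac12+d_0$ and $\frac12-d_0$ in every task, and all other cells have mean $\frac14$. The instance $\mu^y$ replaces $d_0$ by $d_1$ in task $y$. It has $D_G\le A/4+16GH\le A$ and $D_H\le16XH\le B$.

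*The algorithm is slow under $\nu$.* Let $p=\mathbb P_\nu(\tau\le t,\hat g=1)$. Compare $\nu$, up to time $\tau\wedge t$, with the instance in which representations 1 and 2 are swapped. This gives
$$p\log(1/\delta_G)-\log2\le24td_0^2\le0.048\log(1/\delta_G).$$
Hence $p\le0.35$, $\mathbb P_\nu(\tau\le t)\le0.45$ and $\mathbb E_\nu[\tau\wedge t]\ge t/2$.

*It does not find the informative task.* Choose a task $y$ that receives at most a $1/X$ share of $\mathbb E_\nu[\tau\wedge t]$, and put $\mu=\mu^y$. Let $M\le t$ count the samples outside task $y$ up to time $\tau\wedge t$. Then $\mathbb E_\nu M\ge t/4$. The divergence between $\nu$ and $\mu$ up to that time is at most $6(d_1-d_0)^2t/X\le0.012$. The total variation distance is thus below $1/8$, and $\mathbb E_\mu M\ge t/8$.

*Samples outside task $y$ are worth less.* We may assume $\mathbb E_\mu[\tau]<\infty$. Let $I_j=\mathrm{kl}(\frac12+d_j,\frac12)$, so that $I_0/I_1\le d_0/d_1$ by convexity. The expected counts satisfy (G). Evaluating it with $g=2$, $h=1$ and $m=\frac12$ in every task gives $L\le I_1\mathbb E_\mu[\tau]-(I_1-I_0)\mathbb E_\mu M$. Therefore
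$$\mathbb E_\mu[\tau]\ge\frac L{I_1}+\Big(1-\frac{d_0}{d_1}\Big)\frac t8\ge\frac L{I_1}+\frac{(X+\sqrt{XL})A}{8000}.$$

*The value of $K$.* Put mass $L/(2I_1)$ on each of $(y,1,1)$ and $(y,2,1)$, which gives $\ell_\mu(\cdot,(y,2,1))=L$. Treat the cells of mean $\frac14$ by Lemma 2, using task $y$ for (G). This shows
$$K\le L/I_1+64(GHL_G+XHL_H)\le L/I_1+64A/C_0.$$
Since $I_1\ge2/A$, both claims follow for $C_0$ large. ∎

### A.4 Proof of Theorem 1(b)

*Construction.* Let $w=\lfloor X/(2J)\rfloor\ge\max(2,X/(4J))$. Choose $2J$ disjoint sets of $w$ tasks, denoted $\mathcal X_{i,0}$ and $\mathcal X_{i,1}$ for $i\le J$. Give each representation a word $v(g)\in\{0,1\}^J$, using each word at most $\lceil G/2^J\rceil$ times. A representation then shares its word with at most $G/H$ others.

The *decoys* of $g$ are the cells $(x,g,h)$ with $h\ge2$ and $x\in\bigcup_i\mathcal X_{i,v_i(g)}$. Define $d>0$ by
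$$d^{-2}=\min\Big(\frac A{4G},\frac B{4XH}\Big)\ge\frac{C_0L_H}4.$$
In the array $\nu$, cells with $h=1$ have mean $\frac12$, decoys have mean $\frac12-d$, and all other cells have mean $\frac14$. This array is not in $\mathcal M$, but the algorithm can be run on it up to any bounded time.

Choose a representation $g$ and, for each $i$, one decoy $z_i$ of $g$ whose task is in $\mathcal X_{i,v_i(g)}$. The instance $\mu^{g,z}$ is obtained from $\nu$ by raising each $z_i$ to $\frac12+d$ and each $(x,g,1)$ to $\frac12+\varepsilon$. We call the tasks of $z_1,\dots,z_J$ *marked*. Set
$$t=\lceil10^{-6}Gw(H-1)d^{-2}\rceil,\qquad t'=\lceil100(4AL_G+4BL_H+t)\rceil,$$
and take $\varepsilon\in(0,d/2]$ with $24\varepsilon^2t'A\le10^{-4}$.

Then $\mu^{g,z}\in\mathcal M$, with optimal representation $g$. Every suboptimal cell of $g$ has gap at least $d/2$, so $D_H\le4XHd^{-2}\le B$. If $v(g')\ne v(g)$, then $g'$ has no decoy in some marked task, and there $D(x,g')\le d^{-2}+16H$. Every $g'\ne g$ has $D(x,g')\le Hd^{-2}$ in every marked task. Hence $D_G\le2Gd^{-2}+16GH\le A$.

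Since $K\le4AL_G+4BL_H$, the claim holds if one of these instances has $\mathbb E[\tau]\ge t'/100$. Assume that none does.

*Many decoys are sampled in vain.* Let $\sigma$ be the minimum of $\tau$, $t'$ and the time of the $t$-th decoy sample. Draw $(g,z)$ uniformly. Let $\mathbb P$ be the joint law of $(g,z)$ and the history up to $\sigma$ when rewards come from $\mu^{g,z}$. Let $\mathbb P_0$ be the same law when rewards come from $\nu$. Under $\mathbb P_0$, the history is independent of $(g,z)$.

A given decoy is raised with probability $1/(Gw(H-1))$. So, for $C_0$ large,
$$\mathrm{KL}(\mathbb P_0,\mathbb P)\le\frac{24d^2t}{Gw(H-1)}+6\varepsilon^2t'\le2\cdot10^{-4},$$
and the total variation distance is at most $0.01$.

We have $\mathbb P_0(\tau=\sigma,\hat g=g)\le1/2$. With the PAC property this gives $\mathbb P(\tau=\sigma)\le0.61$. Markov's inequality gives $\mathbb P(\tau>t')\le0.01$. Outside these two events, $t$ decoy samples have been drawn by time $\sigma$. That event therefore has $\mathbb P$-probability at least $0.38$ and $\mathbb P_0$-probability at least $0.37$.

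Call a decoy *idle* if its representation is not $g$ and its task is unmarked. Each decoy is idle with probability at least $(1-1/G)(1-1/w)\ge1/4$. Let $M\le t$ count the samples of idle decoys up to time $\sigma$. By independence, $\mathbb E_0M\ge0.09t$, and so $\mathbb EM\ge0.08t$. Fix an instance $\mu=\mu^{g,z}$ with $\mathbb E_\mu M\ge0.08t$.

*The program does not need these samples.* Let $\eta$ be the expected counts at time $\tau$ under $\mu$. By A.2, $\eta$ satisfies (G) and (H) with right-hand sides multiplied by $1-\beta$. Remove all mass from idle decoys. This leaves marked tasks unchanged, and we restore the constraints as follows.

- In (G), taking $h=1$ and $m=\frac12$ shows that unmarked tasks contributed at most $6\varepsilon^2t'$ in total. By Lemma 2, replacing this contribution costs at most $24\varepsilon^2t'A\le1$.
- In (H) for a decoy $b$ in an unmarked task, the infimum may be restricted to $m\ge\mu_b=\frac12-d$. At such levels idle decoys contribute nothing.
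- The remaining constraints (H) in unmarked tasks concern cells of mean $\frac14$. By Lemma 2, they can be met at cost $64XHL_H$.

It follows that $(1-\beta)K\le\mathbb E_\mu[\tau]-0.08t+64XHL_H+1$. Finally, using $G\ge J$,
$$t\ge\frac{10^{-6}}{32J}\min(XHA,GB)\ge\frac{10^{-6}C_0}{32}XHL_H.$$
For $C_0$ large we obtain $\mathbb E_\mu[\tau]\ge(1-\beta)K+0.04t$, which proves the claim. ∎

## Appendix B. Sample complexity of SOV

### B.1 Preliminaries

Draw in advance an independent reward sequence for every cell, phase and epoch. Fix an epoch $k$. Since $T\ge14^{10}$, we have $\iota\ge100$. Also, $\iota$ exceeds each of $\gamma=2+\log T$, $\log_2(1+T)$ and $2+\log X$.

For a given phase, let $\hat\mu_{a,s}$ be the mean of the first $s$ rewards of cell $a$, and put
$$Y_a=\max_{1\le s\le T}\big(s\,\mathrm{kl}(\hat\mu_{a,s},\mu_a)-\iota\big)_+.$$
The binomial bound $\mathbb P(\hat\mu_{a,s}=p)\le e^{-s\,\mathrm{kl}(p,\mu_a)}$ gives $\mathbb Ee^{s\,\mathrm{kl}(\hat\mu_{a,s},\mu_a)}\le s+1$. Since $e^{-\iota}=T^{-4}$, summing over $s$ yields
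$$\mathbb P(Y_a>0)\le2T^{-2},\qquad\mathbb Ee^{Y_a}\le1+2T^{-2}.\tag{4}$$
Call the epoch *good* if $Y_a=0$ for all cells in both phases. It fails to be good with probability at most $4n/T^2$. In a good epoch, Lemma 1(a) gives, at all times and for every sampled cell,
$$|\phi(\hat\mu_a)-\phi(\mu_a)|\le\sqrt{\iota/N_a}.\tag{5}$$

### B.2 Analysis of the stopping rule: proof of Theorem 2

Consider Phase 2 of epoch $k$. Take $b=a_x^\star$ and $m=\mu_b$. By Lemma 1(b), $\psi_a^{b,m}(\hat\mu_a)\le\mathrm{kl}(\hat\mu_a,\mu_a)$ for every $a\in\mathcal A_x$. Hence $Z(a_x^\star)\le\sum_{a\in\mathcal A_x}Y_a$.

If the algorithm stops with $\hat g\ne g^\star$, then (2) with $g=g^\star$ gives $\sum_aY_a\ge L_G+\iota$. If it stops with $\hat g=g^\star$ and $\hat h_x\ne h_x^\star$, then (2) gives $\sum_aY_a\ge L_H+\iota$.

The $Y_a$ are independent, so (4) gives $\mathbb E\exp(\sum_aY_a)\le e^{2n/T^2}\le2$. By Markov's inequality and $e^{-L}\le2\delta$, the two events have probabilities at most $4\delta_GT_k^{-4}$ and $4\delta_HT_k^{-4}$. Summing over $k$ proves the error bounds. Almost sure termination follows from Theorem 3, whose proof does not use Theorem 2. ∎

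### B.3 Analysis of the search phase

For $g\ne g^\star$, let
$$s_g=\min_x\big\{xD(x,g)+\min(xH\Delta_{x,g}^{-2},D_H)\big\}.$$
Note that $D_H+\sum_{g\ne g^\star}s_g\le R$.

**Lemma 3.** In a good epoch:

(a) if Phase 1 succeeds, then the leaders are the cells $a_x^\star$, and $D_G+D_H\le2^k/\iota$;

(b) Phase 1 succeeds if $2^k\ge1216\,\iota^2R$.

*Proof.* (a) By (5), the interval of $a$ contains $\phi(\mu_a)\pm\sqrt{\iota/N_a}$. A discarded cell is therefore suboptimal and satisfies $\Delta_a^{-2}\le N_a/\iota$. At success, every suboptimal cell of $g^\star$ has been discarded, and so has a whole block of every other representation. Summing over these cells gives the claim.

(b) For a suboptimal $a\in\mathcal A_x$, let $\bar N_a=\lceil37\iota\Delta_a^{-2}\rceil\le38\iota\Delta_a^{-2}$. By (5), the interval of any cell $a$ is contained in $\phi(\mu_a)\pm3\sqrt{\iota/N_a}$. Hence
$$a\text{ is live and suboptimal}\quad\Longrightarrow\quad\min(N_a,N_{a_x^\star})<\bar N_a.\tag{6}$$

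Consider a step on an unresolved block $(x,g^\star)$. If it samples a suboptimal cell $a$, then $N_a\le N_{a_x^\star}$ beforehand, so $N_a<\bar N_a$ by (6). If it samples $a_x^\star$, then likewise $N_{a_x^\star}<\bar N_a$ for a live suboptimal cell $a$ of the block. The block is therefore resolved after at most $2\sum_a\bar N_a\le76\iota D(x,g^\star)$ steps. In particular, all blocks of $g^\star$ are resolved after item 1 of any pass with $2^j\ge76\iota D_H$.

Now fix $g\ne g^\star$. Let $x$ attain $s_g$, and let $j$ be the first pass with $2^j\ge76\iota s_g$. Then $\lfloor2^j/x\rfloor$ is at least the sum of $\bar N_a$ over block $(x,g)$. Let $\bar N\le38\iota\Delta_{x,g}^{-2}$ be the largest term of this sum. We claim that $N_{a_x^\star}\ge\bar N$ after pass $j$.

- If $xH\Delta_{x,g}^{-2}\le D_H$, item 2 takes at least $H\bar N$ steps on block $(x,g^\star)$. While $N_{a_x^\star}<\bar N$, each of them samples a cell whose count is below $\bar N$, and the claim follows.
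- Otherwise $2^j\ge76\iota D_H$. The block is then resolved after item 1, and item 2 samples $a_x^\star$ at least $\bar N$ times.

By (6), every step on block $(x,g)$ in pass $j+1$ samples a cell with $N_a<\bar N_a$. So $g$ is discarded by the end of that pass.

Pass $i$ gives a representation at most $2^i(2+\log X)\le2^i\iota$ samples. Hence $g$ receives at most $2^{j+2}\iota\le608\iota^2s_g$ samples. In the same way, $g^\star$ receives at most $608\iota^2\max(D_H,\max_gs_g)$ samples before success. The total is at most $1216\iota^2R$. ∎

### B.4 Analysis of the verification phase

In this subsection the leaders are the cells $a_x^\star$. Within a given task we write $\star$ for the leader.

**Lemma 4 (monotonicity).** If $\nu_a\ge\mu_a$ for all leaders and $\nu_a\le\mu_a$ for all other cells, then $V(\nu)\le V(\mu)$.

*Proof.* Raising the mean of a leader cannot decrease $\ell_\nu(\eta,b)$ for a non-leader $b$. We may therefore assume $\nu_\star=\mu_\star$ in every task.

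For each non-leader $a$, write $\mu_a=\rho_a\nu_a+(1-\rho_a)\mu_\star$ with $\rho_a\in(0,1]$. Given $\eta$, define $\eta'$ by leaving mass $\rho_a\eta_a$ on $a$ and moving the rest to the leader of its task. The total mass is unchanged.

Fix a non-leader $b\in\mathcal A_x$ and a level $m\le\mu_\star$. Each $\psi_a^{b,m}$ is convex, and $\psi_a^{b,m}(\mu_\star)\le\psi_\star^{b,m}(\mu_\star)$; for $a=b$ the left side is zero. Therefore
$$\sum_{a\in\mathcal A_x}\eta_a\psi_a^{b,m}(\mu_a)\le\sum_{a\in\mathcal A_x}\eta_a'\psi_a^{b,m}(\nu_a).$$
For $m>\mu_\star$, the right side is at least its value at $m=\mu_\star$. Hence $\ell_\nu(\eta',b)\ge\ell_\mu(\eta,b)$. So $\eta'$ satisfies (1) for $\nu$ whenever $\eta$ satisfies (1) for $\mu$. ∎

Let $R_0\le R$ be the expression obtained from $R$ by deleting the term $\min(xH\Delta_{x,g}^{-2},D_H)$.

**Lemma 5.** $V(\mu)\le K+C\iota^4R_0$. If $D_G+D_H\le2^k/\iota$, then also $V(\mu)\le T$.

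*Proof.* Start from an allocation attaining $K$, and add mass by Lemma 2. Since $L_H'-L_H\le C\iota^3\sqrt{L_H}$, the predictor constraints of (1) cost at most $C\iota^3\sqrt{L_H}D_H$ more. For the representation constraints there are two cases.

- If $L_G\ge X$, then all $\omega_x=1$ and $L_G'-L_G\le C\iota^3\sqrt{XL_G}$. The extra cost is at most $C\iota^3\sqrt{XL_G}\,D_G$.
- If $L_G<X$, then $\Omega\le L_G(1+\log X)$, so $L_G'\le C\iota^4L_G$. The constraint for $g$ can be met in any single task $x$ at cost $4L_G'D(x,g)/\omega_x\le C\iota^4(x+L_G)D(x,g)$.

This proves the first claim.

For the second, let $U=2^kn(L_G+L_H)\ge14$, so that $T=U^{10}$ and $\iota=40\log U$. We have $\omega_x\ge1/X$ and $\max(L_G',L_H')\le516\iota^3X(L_G+L_H)$. By Lemma 2,
$$V(\mu)\le4X\max(L_G',L_H')(D_G+D_H)\le2064\,\iota^2U^2\le U^{10}.\qquad∎$$

In a good epoch, $|\phi(\hat\mu_a)-\phi(\mu_a)|\le r_a$ at the start of every stage. If $N_a=\lfloor W_a\rfloor\ge1$, this follows from (5) and $1+W_a\le3N_a$. If $N_a=0$, it holds because $r_a>\pi/2$. Consequently every $\nu^i$ satisfies the hypothesis of Lemma 4. Writing $W^i$ and $r^i$ for the values at the start of stage $i$, we also have
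$$|\phi(\nu_a^i)-\phi(\mu_a)|\le4r_a^i.\tag{7}$$

The next lemma is the key step. Its error term comes from only two cells.

**Lemma 6.** In a good epoch in which the sampling of Phase 2 is completed, every non-leader $b$ satisfies
$$\Big(\sum_i\alpha_i\,\ell_{\nu^i}(\eta^i,b)\Big)^{1/2}\le\sqrt{Z(b)}+u.$$

*Proof.* Here $W$, $N$ and $\hat\mu$ denote final values, and sums over $a$ run over the task of $b$. Fix $m\in(0,1)$, let $\bar m$ be its projection onto $[1/T,1-1/T]$, and write $\psi_a=\psi_a^{b,\bar m}$. Define the planned and realized evidence of cell $a$ by
$$P_a=\sum_i\alpha_i\eta_a^i\psi_a(\nu_a^i),\qquad F_a=\big(N_a\psi_a(\hat\mu_a)-\iota\big)_+.$$
The left side of the lemma is at most $(\sum_aP_a)^{1/2}$.

*Cells $a\notin\{b,\star\}$.* Let $p=\max_i\nu_a^i\le\mu_a$. We claim that $N_a\psi_a(p)\le F_a$. This is clear if $N_a=0$ or $p\le\bar m$.

Otherwise $p=\nu_a^i>0$ for some $i$, so no projection occurred in its definition. Since $r_a^i\ge\sqrt{\iota/N_a}$, (5) gives
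$$\phi(p)\le\phi(\mu_a)-2r_a^i\le\phi(\hat\mu_a)-\sqrt{\iota/N_a}.$$
Thus $\hat\mu_a>p>\bar m$. By Lemma 1(b) and (a), $N_a\psi_a(\hat\mu_a)\ge\iota+N_a\psi_a(p)$, which proves the claim.

Since $\psi_a=\psi_\star$ is nondecreasing and $p\le\mu_\star$, we obtain
$$P_a\le W_a\psi_a(p)\le F_a+(W_a-N_a)\psi_\star(\mu_\star).\tag{8}$$

*Cells $a\in\{b,\star\}$.* The ratios $z_i=\alpha_i\eta_a^i/(1+W_a^i)$ lie in $[0,1]$. Hence
$$\sum_iz_i\le\sum_i\log_2(1+z_i)=\log_2(1+W_a)\le\iota.$$
Lemma 1(c), (7) and Minkowski's inequality now give
$$\sqrt{P_a}\le\sqrt{W_a\psi_a(\mu_a)}+\Big(48\gamma\iota\sum_iz_i\Big)^{1/2}\le\sqrt{W_a\psi_a(\mu_a)}+7\iota^{3/2}.\tag{9}$$
Lemma 1(c) and (5) also give
$$\sqrt{(N_a+1)\psi_a(\mu_a)}\le\sqrt{N_a\psi_a(\hat\mu_a)}+\sqrt{\gamma\iota}+\sqrt\gamma\le\sqrt{F_a}+3\iota.\tag{10}$$

*Combining the bounds.* We have $W_b\le N_b+1$. The final samples of the leader ensure that $W_\star+\sum_{a\ne\star}(W_a-N_a)\le N_\star+1$. Using (9), then (8), then (10), with the Euclidean triangle inequality,
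$$\begin{aligned}\Big(\sum_aP_a\Big)^{1/2}&\le\Big(\sum_{a\notin\{b,\star\}}F_a+\sum_{a\in\{b,\star\}}(N_a+1)\psi_a(\mu_a)\Big)^{1/2}+7\sqrt2\,\iota^{3/2}\\&\le\Big(\sum_aF_a\Big)^{1/2}+\sqrt2\,(7\iota^{3/2}+3\iota).\end{aligned}$$
By Lemma 1(d) and $\sum_aN_a\le T$, the sum $\sum_aF_a$ exceeds the objective of $Z(b)$ at level $m$ by at most $2$. Take the infimum over $m$, and note that $\sqrt2(7\iota^{3/2}+3\iota+1)\le u$. ∎

**Lemma 7.** In a good epoch whose Phase 1 succeeds, Phase 2 uses at most $K+C\iota^4R_0$ samples and the algorithm stops.

*Proof.* By Lemmas 3(a), 4 and 5, $V(\nu^i)\le V(\mu)\le T$ at every stage. So the epoch is not abandoned, and the number of samples is at most $\sum_i\alpha_iV(\nu^i)\le V(\mu)\le K+C\iota^4R_0$.

It remains to check (2). For $b=(x,g^\star,h)$ with $h\neq h_x^\star$, (1) and Lemma 6 give $\sqrt{L_H'}\le\sqrt{Z(b)}+u$, that is, $Z(b)\ge L_H+\iota$.

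For $g\ne g^\star$, let $b_x$ minimize $Z$ over block $(x,g)$. Averaging (1) with weights $\alpha_i$ and applying Lemma 6 gives
$$\sqrt{L_G'}\le\Big(\sum_x\omega_x\big(\sqrt{Z(b_x)}+u\big)^2\Big)^{1/2}\le\Big(\sum_xZ(b_x)\Big)^{1/2}+u\sqrt\Omega.$$
Hence $\sum_xZ(b_x)\ge L_G+\iota$. ∎

### B.5 Bound on the expected sample complexity: proof of Theorem 3

Let $k^\star$ be the first epoch with $2^k\ge1216\iota_k^2R$. The ratio $2^k/\iota_k^2$ increases with $k$, so the inequality holds for all $k\ge k^\star$. Since $D_G\ge4/\pi^2$, we have $\Lambda\ge1$ and $n(L_G+L_H)\le3e^\Lambda$. By (3), $R\le3e^\Lambda$. It follows that $k^\star$ and $\iota_{k^\star}$ are at most $C\Lambda$. By minimality of $k^\star$, $2^{k^\star}\le C\Lambda^2R$.

Epoch $k$ uses at most $2T_k$ samples. We bound three groups of epochs, which together cover all of them.

- Epochs that are not good cost at most $\sum_k2T_k\cdot4n/T_k^2\le1$ in expectation.
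- By Lemmas 3(b) and 7, an epoch $k>k^\star$ is reached only if epoch $k-1$ is not good. Since $T_k=2^{10}T_{k-1}$, these epochs cost at most $\sum_{k\ge2}2T_k\cdot4n/T_{k-1}^2\le1$ in expectation.
- Good epochs with $k\le k^\star$ spend at most $2^{k^\star+1}$ samples in Phase 1 in total. By Lemma 7, at most one of them enters Phase 2, where it uses at most $K+C\iota_{k^\star}^4R_0$ samples.

Therefore
$$\mathbb E_\mu[\tau]\le K+C\iota_{k^\star}^4R_0+2^{k^\star+1}+2.\tag{11}$$
Since $4/\pi^2\le R_0\le R$, the right side is at most $K+C\Lambda^4R$. ∎

### B.6 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* On $\mathcal M(Q,Q)$ we have $\Lambda\le C\log Q$. Proposition 1 gives $K\ge(L_GD_G+L_HD_H)/(C\Lambda)$. By (3) and $L_G\le XL_H$,
$$\frac R{L_GD_G+L_HD_H}\le\frac1{\sqrt{L_H}}+\Gamma\le2\Gamma.$$
The upper bound follows from Theorem 3.

For the lower bound, let $E$ be the middle quantity in the corollary. Theorem 1(a) with $A=B=Q$ gives
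$$E\ge c\big(\sqrt{X/L_G}+X/L_G\big).\tag{12}$$
Next let $A_0=C_0n(L_G+L_H)$, and apply Theorem 1(b) with $A=GA_0$ and $B=XHA_0$, both at most $Q$. On this class, $K\le4A_0(GL_G+XHL_H)$. Hence
$$E+\beta\ge\frac{c\,XGH}{4J(GL_G+XHL_H)}\ge\frac c{8J}\min\Big(\frac{XH}{L_G},\frac G{L_H}\Big).$$
Finally, $\beta\le1/L_G+2/L_H\le3X/L_G\le CE$ by (12). Combining the two lower bounds gives $E\ge c\Gamma/J$. ∎

*Proof of Proposition 2.* We keep the rules of Phase 1 for discarding, success and abandonment, and change only the order of the steps. The error bounds of B.2, Lemma 3(a), Lemma 7, implication (6) and the bounds on the steps that resolve a block of $g^\star$ do not depend on this order.

A *turn* of $g$ is one step on each of its blocks, interrupted if $g$ is discarded. Give every representation one turn, and then proceed in *sweeps*. At the start of a sweep, let $e_g$ be the number of turns taken by a live representation $g$, and let $v_{x,g}\in[e_g/H,e_g]$ be the largest count in block $(x,g)$. The *type* of $g$ is the vector $(\lfloor\log_2(e_g/v_{x,g})\rfloor)_{x\le X}$. For each type, the sweep gives a turn to the two live representations with the smallest $e_g$, or to the only one. A sweep uses at most $2X(1+\log_2H)^X$ samples.

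Consider a good epoch. For $g\ne g^\star$, let $x_g$ minimize $D(x,g)$.

Suppose that a sweep does not select $g^\star$. It then selects some $g\ne g^\star$ of the same type with $e_g\le e_{g^\star}$. For $x=x_g$, this implies
$$v_{x,g}<2v_{x,g^\star}\le2(N_{a_x^\star}+1).$$
By (6), every live cell of block $(x_g,g)$ then has $N_a<2\bar N_a$. The sweep either samples such a cell or discards $g$. So at most $G+76\iota D_G$ sweeps omit $g^\star$.

Once $g^\star$ has taken $76\iota(D_G+D_H)$ turns, its blocks are resolved. Their suboptimal cells have received at most $38\iota D_H$ samples, so $N_{a_x^\star}\ge38\iota D_G$ in every task. By (6), every live cell of a block $(x_g,g)$ now has $N_a<\bar N_a$. Each later sweep selects some $g\ne g^\star$, so the phase succeeds within $G+38\iota D_G$ further sweeps.

Since $G\le5D_G$, Phase 1 succeeds whenever
$$2^k\ge C\iota_kX(1+\log_2H)^X(D_G+D_H).$$
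Let $k^\star$ be the first such epoch. Then $\iota_{k^\star}\le C_X\Lambda$ and $2^{k^\star}\le C_X\Lambda^{X+1}(D_G+D_H)$. The argument of B.5 gives (11) for this $k^\star$. The claim follows from $R_0\le\sqrt{L_H}D_H+(X+\sqrt{XL_G})D_G$. ∎
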